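# Safe Only on Average: the learning rates at which generalized Bayes is consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Safe Bayesian algorithm selects a learning rate from the data and then averages the generalized posteriors at that rate over all sample sizes. We show that the averaging cannot be dropped. Without it, the algorithm is inconsistent on a misspecified classification problem on which standard Bayes is consistent. If it searches all of $[0,1]$, it can be inconsistent even though every fixed positive rate is consistent. We also determine, for i.i.d. data and bounded loss, which sets occur as the set of consistent learning rates: exactly the $F_{\sigma\delta}$ sets. In particular, standard Bayes can be consistent while every other rate, smaller or larger, is not. Within a band of width proportional to $\min(\eta,1)^2$, which is the best possible order, the limiting excess risk can be any pointwise limit of continuous functions of the rate $\eta$.

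## 1 Introduction

**Problem 1: Is the Average Needed?** When the model is wrong, the Bayesian posterior may never concentrate on good predictors (Grünwald and Langford, 2007). A common remedy is to raise the likelihood to a power $\eta$, the learning rate. The Safe Bayesian algorithm of Grünwald (2012), G12 from now on, chooses the rate $\hat\eta$ whose posteriors predicted the sample best in sequence. Its guarantee concerns the Cesàro average of these posteriors, and G12 (Section 6) names the necessity of this average as a main open question. The question has practical weight, because the algorithm is commonly used just to select a rate for the final posterior (Grünwald and van Ommen, 2017; Wu and Martin, 2023).

**Problem 2: Which Rates Work?** G12 interprets $\hat\eta$ as an estimate of the largest rate at which the posterior concentrates. This suggests a threshold, with large rates overfitting and smaller rates being slower but safe. The theory supports that picture below a critical rate $\eta_{\rm crit}$. It does not say what happens above $\eta_{\rm crit}$, which may be zero. Can lowering the rate destroy consistency? What can the set of consistent rates look like on a single problem?

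**Our Answers** One construction settles both problems. It uses i.i.d. data, the 0/1-loss and a countable model, and it satisfies the standing assumptions of G12.

Theorem 1 shows that the average is needed. With the grid of G12, the final posterior at $\hat\eta$ can have constant excess risk along a sequence of sample sizes, although standard Bayes is consistent. With search set $[0,1]$, this can happen although *all* fixed positive rates are consistent.

Our main result, Theorem 2, shows that the asymptotic excess risk can be prescribed at all rates simultaneously, as long as it stays below a constant times $\min(\eta,1)^2$. It follows that the consistent rates can form any $F_{\sigma\delta}$ set, that is, any countable intersection of countable unions of closed sets. No other set is possible. These examples have a unique best classifier, with prior mass at least $1/2$.

Section 2 fixes notation, and Section 3 introduces the construction. Sections 4 and 5 present the two theorems. Section 6 discusses related work. The theorems are proved in Section 7, and the supporting results in Appendix A.

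## 2 Preliminaries; The Algorithm

**Setting** A *problem* consists of i.i.d. data $Z,Z_1,Z_2,\ldots\sim P^*$, a set $\Theta$ with a prior $\Pi$, and a jointly measurable loss $\ell_\theta(z)\in[0,1]$. Other bounded losses reduce to this case by rescaling. Put
$$\mathrm{risk}(\theta)=\mathbf E[\ell_\theta(Z)],\qquad \Delta(\theta)=\mathrm{risk}(\theta)-\inf_{\theta'\in\Theta}\mathrm{risk}(\theta').$$
The generalized posterior $\Pi\mid Z^n,\eta$ has density proportional to $\exp(-\eta\sum_{i\le n}\ell_\theta(Z_i))$ with respect to $\Pi$. We write $\langle\cdot\rangle_{n,\eta}$ for expectation under it, and set
$$r_n(\eta)=\langle\Delta\rangle_{n,\eta},\qquad R_n(\eta)=\mathbf E[r_n(\eta)].$$
A rate $\eta>0$ is *consistent* if $R_n(\eta)\to0$.

**Classification Problems** By a *classification problem* we mean a problem with $Z=(X,Y)$, $Y\in\{0,1\}$, a countable set of classifiers that all have positive prior mass, and $\ell_\theta(x,y)=|y-\theta(x)|$. It is also a problem of conditional density estimation, with model
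$$p_\theta(y\mid x)=\frac{e^{-|y-\theta(x)|}}{1+e^{-1}}.$$
In this model $\eta=1$ is standard Bayes, likelihood ratios are at most $e$, and $\Delta(\theta)$ is the generalized KL divergence $D^*(q\|p_\theta)$ of G12.

**The Algorithm** Let $\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$ be nonempty closed subsets of $[0,1]$, called *search sets*. The algorithm takes $\hat\eta_n$ to be a minimizer over $\mathcal S_n$ of
$$L_n(\eta)=\sum_{i=1}^n\langle\ell_\theta(Z_i)\rangle_{i-1,\eta}.$$
Ties may be broken in any measurable way. G12 uses the *dyadic grid* $\{1,\frac12,\frac14,\ldots\}$, cut off at order $n^{-1/2}$. The *averaged* algorithm outputs $n^{-1}\sum_{i=1}^n\Pi\mid Z^i,\hat\eta_n$, which has excess risk $n^{-1}\sum_{i=1}^n r_i(\hat\eta_n)$. The *unaveraged* algorithm outputs $\Pi\mid Z^n,\hat\eta_n$, which has excess risk $r_n(\hat\eta_n)$.

## 3 Competing Blocks: Extended Introduction

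**The Critical Rate** Suppose that $\theta^\circ$ minimizes the risk. The critical rate $\eta_{\rm crit}$ of G12, without slack, is the largest $\eta\in[0,1]$ such that $\mathbf E[e^{-\eta(\ell_\theta-\ell_{\theta^\circ})}]\le1$ for all $\theta$. Above it, a large family of poor predictors can collect more posterior weight than $\theta^\circ$, because some of its members fit the sample by chance. A large family of *good* predictors can do the same. We let such families compete.

**Blocks** Throughout, we write
$$s=s(\eta)=1-e^{-\eta}.$$
In all our examples $Y=0$ and $X=(T,U)$, where $T$ is uniform on $\{1,2,3\}$ and $U$ is independent of $T$ and uniform on $[0,1)$. The model $\{p_\theta\}$ is therefore misspecified.

Call a cubic $H$ *admissible* if $H(s)=\prod_{t=1}^3(1-p_ts)$ for some $p\in(0,\frac12)^3$. Its *risk* and *growth rate* are
$$\rho(H)=-\tfrac13H'(0)=\tfrac13(p_1+p_2+p_3),\qquad \varphi_H(\eta)=\tfrac13\ln H(s).$$
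The *block* with polynomial $H$ and resolution $M$ consists of the classifiers
$$\theta_\omega(t,u)=\mathbf 1\big\{\mathrm{frac}\big(Mu+\omega_{\lfloor Mu\rfloor}/M\big)<p_t\big\},\tag{1}$$
where $\omega_0,\ldots,\omega_{M-1}\in\{0,\ldots,M-1\}$. The prior is uniform within a block.

Each member of the block errs with probability exactly $p_t$ given $T=t$, so each has risk $\rho(H)$. While the $U_i$ lie in different cells of width $1/M$, the errors of a random member on the sample are independent. The block's prior mass is then multiplied by roughly $e^{n\varphi_H(\eta)}$ in the unnormalized posterior. Thus the *slope* of $H$ at zero determines how good the block is, and the *value* of $H$ at $s$ determines how strongly the posterior favours it.

All our polynomials are perturbations of
$$H^\circ(s)=(1-s/8)(1-s/4)(1-3s/8).$$
Its roots are simple. So we can fix an absolute constant $c\in(0,1)$ such that every cubic with constant term 1, whose other coefficients are each within $3c$ of those of $H^\circ$, is admissible.

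**Stacking Blocks** A finite block behaves as described only for a limited time, so we use an infinite sequence of them. A *stage* is a finite nonempty set of pairs $b=(H_b,\kappa_b)$, with $H_b$ admissible and *cost* $\kappa_b\ge1$. Given stages $A_1,A_2,\ldots$ and integers $N_1,N_2,\ldots$, we include one block for each $b\in A_j$, with prior mass proportional to $e^{-\kappa_bN_j}$. Its *score* at $(n,\eta)$ is
$$\sigma_b=\varphi_{H_b}(\eta)-\kappa_bN_j/n.$$
Given tolerances $\gamma_k$, a *$k$-contender* is a block $b$ in a stage of index at most $k$ such that
$$\sigma_b\ge\max_{b'\in A_{k-1}\cup A_k}\sigma_{b'}-\gamma_k.$$

**Lemma 1.** *Let stages $A_k$, numbers $\gamma_k\in(0,1)$ and positive integers $x_k$ be given for $k\ge1$. One can choose the integers $N_k$ and the resolutions so that, with $n_0=1$ and $n_k=x_kN_k$, the following hold.*

1. *$N_k\ge n_{k-1}/\gamma_k$ for all $k$.*
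2. *Almost surely, for all large $k$, all $n\in[n_{k-1},n_k]$ and all $\eta\in[0,k]$, the posterior $\Pi\mid Z^n,\eta$ gives mass at least $1-\gamma_k$ to the $k$-contenders.*

*This remains true if we add a stage $A_0$ consisting of a single classifier, with polynomial $H^\circ$, resolution 1 and cost 0. That classifier then has prior mass at least $1/2$.*

*Example 1.* **[A window of bad rates]** Let $0<a<a'<1$. Let every stage consist of the two polynomials
$$H^\circ(s)\qquad\text{and}\qquad H^\circ(s)-c\,s(s-a)(s-a'),$$
both with cost 1. The second has excess risk $caa'/3$, and it exceeds the first exactly when $a<s<a'$. Take $x_k=k$ and $\gamma_k=1/(2k)$. A $k$-contender then has growth rate within $O(1/k)$ of the larger of the two. Hence, almost surely, $r_n(\eta)\to caa'/3$ if $s\in(a,a')$, and $r_n(\eta)\to0$ if $s\in(0,1)\setminus[a,a']$. As the rate decreases, consistency is lost and then regained.

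## 4 First Result: Averaging vs. Not Averaging

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Let $(\mathcal S_n)$ be search sets, and let $\eta_1,\eta_2,\ldots$ be points of $[\frac12,1]\cap\bigcup_n\mathcal S_n$ that converge to a limit $\eta_\infty$. Then there are a classification problem and a deterministic infinite set $\mathcal M$ of sample sizes such that, almost surely:*

*(a) $r_n(\eta)\to0$ for every positive $\eta\ne\eta_\infty$. If $\eta_k\ne\eta_\infty$ for all $k$, this also holds for $\eta=\eta_\infty$.*

*(b) $r_n(\hat\eta_n)\ge c_1$ for all but finitely many $n\in\mathcal M$.*

*(c) If $\bigcup_n\mathcal S_n$ contains a rate covered by (a), the excess risk of the averaged algorithm tends to zero.*

By Fatou's lemma, (b) implies $\limsup_n\mathbf E[r_n(\hat\eta_n)]\ge c_1$. So the unaveraged algorithm also fails in expectation, which is the sense used in G12.

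*Example 2.* **[The original grid]** Take the dyadic grid and $\eta_k=\frac12$ for all $k$. Standard Bayes is consistent, and so is Algorithm 1 of G12. Removing the average from that algorithm makes it inconsistent. This answers the question of G12.

*Example 3.* **[Every fixed rate works]** Take $\mathcal S_n=[0,1]$ and $\eta_k=1-2^{-k}$. Now every $\eta>0$ is consistent, and the unaveraged algorithm still fails. The same conclusion holds for any sequence of grids whose union contains infinitely many points of $[\frac12,1]$.

The idea is that $L_n$ rewards past performance. In stage $k$ a slightly better block becomes available, and the rate $\eta_k$ finds it before any other rate in $[0,1]$ does. This gives $\eta_k$ a lead proportional to $N_k$. Bad blocks then take over a small neighbourhood of $\eta_k$, reaching $\eta_k$ itself last. Until the lead is used up, $\hat\eta_n$ stays in that neighbourhood.

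The set $\mathcal M$ in our proof is sparse, and the infimum of the risk is approached but not attained, as G12 permits. We do not claim failure at all large sample sizes.

## 5 Main Result and Its Applications

Put $c_0=c/12$ and $\beta(\eta)=c_0\min(\eta,1)^2$.

**Theorem 2.** *Let $f_1,f_2,\ldots$ be continuous functions on $(0,\infty)$ with $0\le f_k\le\beta$. There is a classification problem with a unique risk minimizer, of prior mass at least $1/2$, and there are integers $n_1<n_2<\cdots$, such that the following holds almost surely. For all large $k$ and all $\eta\in[1/k,k]$,*
$$|r_{n_k}(\eta)-f_k(\eta)|\le1/k,\tag{2}$$
*and, for all $n\in[n_k,n_{k+1}]$,*
$$\min\{f_k(\eta),f_{k+1}(\eta)\}-\tfrac1k\;\le\; r_n(\eta)\;\le\;\max\{f_k(\eta),f_{k+1}(\eta)\}+\tfrac1k.\tag{3}$$

Thus, almost surely and for all $\eta>0$ at once, $r_n(\eta)$ has the same lower and upper limits as $f_k(\eta)$. So does $R_n(\eta)$, because $r_n$ is bounded and the probability that (2) and (3) hold at index $k$ tends to one.

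**Corollary 1.**

*(i) A set $E\subseteq(0,\infty)$ is the set of consistent rates of some problem if and only if it is $F_{\sigma\delta}$.*

*(ii) A function $f$ with $0\le f\le\beta$ equals $\lim_nR_n$ for some problem if and only if it is a pointwise limit of continuous functions.*

*In both parts the problem can be taken as in Theorem 2.*

*Example 4.* **[Only standard Bayes works]** Apply (ii) to $f(\eta)=\beta(\eta)\mathbf 1\{\eta\ne1\}$. Standard Bayes is consistent, while at every other rate the excess risk converges to a positive number. An arbitrarily small amount of tempering destroys consistency, and no smaller fixed rate restores it.

*Example 5.* **[No threshold]** By (i), the consistent rates can be exactly the positive rationals. They can also be exactly the positive irrationals. In the second case almost every rate is consistent, but no point of the dyadic grid is.

**How Far This Can Go** Two complementary facts, proved by standard methods, mark the limits of Theorem 2. The first concerns the width of the band.

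**Proposition 1.** *In every problem, for $0<\eta<\eta'$,*
$$\limsup_nR_n(\eta)\le\limsup_nR_n(\eta')+10\eta\eta'.$$

Theorem 2 therefore fails if $\beta$ is replaced by a nonnegative continuous function that exceeds $10\eta^2$ at some $\eta$. To see this, let all $f_k$ equal one function that attains the new bound at $\eta$ and vanishes slightly to its right. Since also $R_n\le1$, the band $\beta$ is optimal up to a constant factor.

The second fact gives a condition under which the threshold picture is correct.

**Proposition 2.** *Suppose that $\theta^\circ$ minimizes the risk, that $\Pi(\Delta<\epsilon)>0$ for all $\epsilon>0$, and that*
$$\sup\big\{\mathbf E[(\ell_\theta-\ell_{\theta^\circ})^2]:\Delta(\theta)\le\epsilon\big\}\to0\quad\text{as }\epsilon\to0.\tag{4}$$
*If $\eta'$ is consistent, then so is every $\eta\in(0,\eta')$. Condition (4) holds whenever $\eta_{\rm crit}>0$.*

So Examples 4 and 5 necessarily have $\eta_{\rm crit}=0$, and they necessarily contain nearly optimal classifiers that differ substantially from the optimal one. Uniqueness of the optimum does not by itself give a threshold.

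## 6 Related Work

For correct models with adequate prior support, rates below one are consistent (Walker and Hjort, 2001; Zhang, 2006). Sufficient conditions for wrong models and general losses are given by G12, Grünwald and Mehta (2020), Syring and Martin (2023) and Mildner (2026). Our examples contradict none of these results.

The closest negative results are those of Grünwald and Langford (2007), Zhu and Srebro (2025), and Zhu, Ohannessian and Srebro (2026). The last two determine the exact worst-case limiting error of related MDL and PAC-Bayes rules at each value of a regularization parameter. Those worst cases are taken separately at each value. Theorem 2 instead controls all rates on one problem, and makes some succeed while others fail. We know of no earlier characterization of the possible sets of consistent rates.

Ray, Avella Medina and Rush (2026) give asymptotic guarantees for data-driven tempering in parametric models. Example 3 shows that, in general, consistency at every fixed rate does not carry over to the rate chosen by the Safe Bayesian criterion. Theorem 1 is specific to that criterion. It does not cover the selection methods of Audibert (2004) and Catoni (2007).

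Our construction borrows two ideas. Poor classifiers that win by force of numbers come from Grünwald and Langford (2007). Mixtures of step functions on ever finer partitions appear in the inconsistency example of Barron, Schervish and Wasserman (1999). What we add is the encoding of blocks by polynomials, which lets risk and growth rate be set separately. The passage from sequences of continuous functions to $F_{\sigma\delta}$ sets is classical (Hahn, 1919; Sierpiński, 1921). Proposition 1 uses an interpolation of the kind familiar from spin glasses (Carmona and Hu, 2006), and Proposition 2 uses the inequality of Zhang (2006).

## 7 Proofs

### Proof of Theorem 1

We specify the stages and apply Lemma 1. Put $a_k=s(\eta_k)\in[\frac13,\frac23]$.

**Step 1: good blocks.** Let $D_k(s)=(1-s/a_k)^2(1-s)$. We claim that
$$H^\circ(s)-D_k(s)\ge s/100\qquad(0\le s\le1).\tag{5}$$
For $s\le a_k$, use $H^\circ(s)\ge1-3s/4$ and $D_k(s)\le1-s$. For $s\ge a_k$, use $H^\circ(s)\ge105/256$ and $D_k(s)\le(3s-1)^2(1-s)\le32/81$.

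Put $\epsilon_k=c2^{-k}/17$, and define
$$G_0=H^\circ,\qquad G_k=G_{k-1}+\epsilon_k(G_{k-1}-D_k).$$
The coefficients of $D_k$ are at most 15 in absolute value, and those of an admissible cubic are at most $3/2$. By induction, $G_k(0)=1$ and the coefficients of $G_k$ are within $c(1-2^{-k})$ of those of $H^\circ$, so $G_k$ is admissible. By (5) and induction,
$$G_k(s)\ge G_{k-1}(s)+\epsilon_ks/100\qquad(0\le s\le1).$$
Comparing slopes at zero shows that $\rho(G_k)$ decreases strictly to a limit $\rho_\infty$. Put $\delta_k=\rho(G_k)-\rho_\infty$. The function
$$u_k(\eta):=\varphi_{G_k}(\eta)-\varphi_{G_{k-1}}(\eta)=\tfrac13\ln\Big(1+\epsilon_k-\epsilon_k\frac{D_k(s)}{G_{k-1}(s)}\Big)$$
has a positive maximum over $[0,1]$, attained only at $\eta_k$.

**Step 2: bad blocks.** Call $k$ *active* if it is even and at least 4. For active $k$, choose $h_k\in(0,1/30]$ with $4ch_k^2\le\epsilon_{k+1}/200$. If $\eta_k\ne\eta_\infty$, require also that $3h_k<|a_k-s(\eta_\infty)|$. Define
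$$B_k^\pm(s)=G_k(s)+c\,s\,\big[4h_k^2-(s-a_k\mp h_k)^2\big].$$
The coefficients of these cubics are within $3c$ of those of $H^\circ$, so they are admissible. Their risks satisfy
$$\rho(B_k^\pm)-\rho(G_k)=\tfrac c3\big[(a_k\pm h_k)^2-4h_k^2\big]\ge c/36.\tag{6}$$
Let $v_k=\max_\pm\varphi_{B_k^\pm}-\varphi_{G_k}$. Explicitly,
$$v_k(\eta)=\tfrac13\ln\Big(1+\frac{cs}{G_k(s)}\big(3h_k-|s-a_k|\big)\big(h_k+|s-a_k|\big)\Big).\tag{7}$$
This is positive at $\eta_k$, and it has a *local minimum* there. Indeed, at $s=a_k$ the product of the last two factors has right and left logarithmic derivatives $2/(3h_k)\ge20$ and $-2/(3h_k)$. The logarithmic derivative of $s/G_k(s)$ there lies in $(0,6)$.

Stage $k$ contains $G_k$, with cost 1. If $k$ is active, it also contains $B_k^+$ and $B_k^-$, each with cost
$$1+y_kv_k(\eta_k),\qquad\text{where } y_k=2/u_k(\eta_k).$$
There is no stage 0, and the infimum of the risk is $\rho_\infty$.

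Since $B_j^\pm\le G_j+\epsilon_{j+1}s/200$, every polynomial $H$ in a stage before $k$ satisfies $H\le G_k-\epsilon_ks/200$. Admissible cubics are at most 1 on $[0,1]$, so for such $H$,
$$\varphi_H(\eta)\le\varphi_{G_k}(\eta)-\epsilon_ks/600.\tag{8}$$

**Step 3: fixed rates.** We require $x_k\ge4^k$ and $\gamma_k\le4^{-k}$ for all $k$. If $k$ is active and $\eta_k\ne\eta_\infty$, then $v_k(\eta_\infty)<0$ by (7), and we also require $\gamma_k,\gamma_{k+1}<|v_k(\eta_\infty)|$.

Work on the almost sure event of Lemma 1. Fix a rate $\eta$ covered by (a), let $k$ be large, and let $n\in[n_{k-1},n_k]$. The score of $G_{k-1}$ is at least $\varphi_{G_{k-1}}(\eta)-4^{1-k}$. As $\epsilon_{k-1}$ has order $2^{-k}$, (8) shows that no block from a stage before $k-1$ is a $k$-contender.

A bad block in stage $j\in\{k-1,k\}$ costs more than $G_j$, and $v_j(\eta)<-\gamma_k$. For $\eta=\eta_\infty$ we have just required this inequality. For $\eta\ne\eta_\infty$ it follows from (7), since $a_j\to s(\eta_\infty)$ and $h_j\to0$. Thus only $G_{k-1}$ and $G_k$ can be contenders, and $r_n(\eta)\le\delta_{k-1}+\gamma_k$. This proves (a).

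**Step 4: cumulative loss and cumulative risk.** For each $\eta$,
$$Q_n(\eta)=L_n(\eta)-n\rho_\infty-\sum_{i=0}^{n-1}r_i(\eta)$$
is a martingale with increments in $[-1,1]$. The derivative in $\eta$ of its $i$th increment is a posterior covariance of absolute value at most $i$. So $Q_n$ is $n^2$-Lipschitz. Apply Azuma's inequality at $n^2+1$ equally spaced points of $[0,1]$, and then the Borel–Cantelli lemma. Almost surely, for all large $n$,
$$\sup_{\eta\in[0,1]}|Q_n(\eta)|\le n^{2/3}+1.\tag{9}$$
For every $\eta\in\mathcal S_n$ it follows that
$$\sum_{i<n}r_i(\hat\eta_n)\le\sum_{i<n}r_i(\eta)+2(n^{2/3}+1).\tag{10}$$
Together with (a), this proves (c).

**Step 5: locating the selected rate.** Fix an active $k$, and drop the index from $u_k,v_k,y_k$. Put $t_0=1/u(\eta_k)=y/2$ and $d=\delta_{k-1}-\delta_k$. By Step 1, $0<d\le c2^{-k}/3\le c/36$. So, by (6), every block other than $G_k$ in the first $k$ stages has excess risk at least $\delta_{k-1}$.

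Choose a neighbourhood $J\subseteq[\frac14,1]$ of $\eta_k$, open relative to $[0,1]$, on which $v\ge v(\eta_k)$ and $u>1/y$. By compactness there is $t_1\in(t_0,y)$ such that
$$\max_{[0,1]\setminus J}u<1/t_1.$$
Put $z=y+d(t_1-t_0)/2$. We require $x_k\ge z+1$, and set $m_k=\lceil zN_k\rceil\le n_k$.

It remains to choose $\gamma_k$. In the rest of this step, $o(1)$ denotes a deterministic quantity that tends to zero as $\gamma_k\to0$, with $k$ and the stages fixed. It is uniform in $\eta$ and in the choices made by Lemma 1. Recall that $N_k\ge n_{k-1}/\gamma_k\ge1/\gamma_k$. Assume that the conclusion of Lemma 1 holds at index $k$.

Write $n=xN_k$ with $\sqrt{\gamma_k}\le x\le x_k$, so that $n\in[n_{k-1},n_k]$. Stage $k-1$ contains only $G_{k-1}$. After subtracting $\varphi_{G_{k-1}}(\eta)$, the scores are as follows.

| Block | Score minus $\varphi_{G_{k-1}}(\eta)$ |
|---|---|
| from a stage before $k-1$ | at most $-\epsilon_{k-1}s/600$ |
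| $G_{k-1}$ | in $[-\sqrt{\gamma_k},0]$ |
| $G_k$ | $u(\eta)-1/x$ |
| the higher-scoring of $B_k^\pm$ | $u(\eta)-1/x+v(\eta)-yv(\eta_k)/x$ |

For small enough $\gamma_k$ we draw three conclusions.

*Rates outside $J$.* If $\eta\in[0,1]\setminus J$ and $x\le t_1$, the entry for $G_k$ is at most a fixed negative number. So $G_k$ is not a contender, and $r_n(\eta)\ge(1-\gamma_k)\delta_{k-1}$. For larger $x$ we still have $r_n(\eta)\ge(1-\gamma_k)\delta_k$. Hence
$$N_k^{-1}\sum_{n<m_k}r_n(\eta)\ge\delta_kz+dt_1-o(1).\tag{11}$$

*The rate $\eta_k$.* The last two entries are now $1/t_0-1/x$ and $1/t_0-1/x+v(\eta_k)(1-y/x)$. So $G_{k-1}$ is the only contender when $x\le t_0-o(1)$, and $G_k$ is the only one when $t_0+o(1)\le x\le y-o(1)$. Bounding $r_n$ by 1 at all other sample sizes gives
$$N_k^{-1}\sum_{n<m_k}r_n(\eta_k)\le\delta_kz+dt_0+(z-y)+o(1).\tag{12}$$

*Rates in $J$ at time $m_k$.* Here $x\ge z$. The entry for $G_k$ is at least $1/y-1/z>0$, and the last entry exceeds it by at least $v(\eta_k)(1-y/z)>0$. So only $B_k^+$ and $B_k^-$ can be contenders. By (6),
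$$r_{m_k}(\eta)\ge c/72\qquad\text{for all }\eta\in J.\tag{13}$$

The right sides of (11) and (12) differ by $d(t_1-t_0)/2-o(1)$, while $2(m_k^{2/3}+1)/N_k=o(1)$. Fix $\gamma_k$ so small that the three conclusions hold, that the first of these two quantities exceeds the second, and that $\eta_k\in\mathcal S_{m_k}$. This choice depends only on the stages and the search sets, so it can be made before Lemma 1 is applied.

Almost surely, for all large active $k$, (10) with $\eta=\eta_k$ now forces $\hat\eta_{m_k}\in J$. Then (13) gives (b), with $c_1=c/72$ and $\mathcal M=\{m_k:k\text{ active}\}$. ∎

### Proof of Theorem 2

In each stage we use cubics that touch a common envelope from below. The cubic touching at a given rate is given the excess risk prescribed for that rate.

**The stages.** Put $\tilde f_k=\max\{f_k,\beta/(4k)\}$. This function is continuous, positive, at most $\beta$, and within $1/(4k)$ of $f_k$. Since $s(\alpha)\ge\min(\alpha,1)/2$,
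$$g_k(\alpha):=\frac{3\tilde f_k(\alpha)}{c\,s(\alpha)^2}\in(0,1].$$
Define the envelopes, for $k\ge0$, and the touching cubics, for $k\ge1$ and $\alpha>0$, by
$$\bar H_k(s)=H^\circ(s)+c(1-2^{-k})s^2,\qquad H_{k,\alpha}(s)=\bar H_k(s)-c\,g_k(\alpha)\,s\,\big(s-s(\alpha)\big)^2.$$
Their coefficients are within $3c$ of those of $H^\circ$, so they are admissible. Moreover,
$$\rho(H_{k,\alpha})=\rho(H^\circ)+\tilde f_k(\alpha).\tag{14}$$

Write $\psi_k$ and $\varphi_{k,\alpha}$ for their growth rates, and let $I_k=[1/k,k]$. We have $\psi_k>\psi_{k-1}$ on $(0,\infty)$. The function $\psi_k(\eta)-\varphi_{k,\alpha}(\eta)$ is continuous and nonnegative on $I_k^2$, and it vanishes exactly when $\alpha=\eta$. By compactness there is $\zeta_k>0$ such that, for all $\eta,\alpha\in I_k$,
$$\psi_k(\eta)-\psi_{k-1}(\eta)>3\zeta_k,\tag{15}$$
$$\varphi_{k,\alpha}(\eta)\ge\psi_k(\eta)-3\zeta_k\quad\Longrightarrow\quad|\tilde f_k(\alpha)-\tilde f_k(\eta)|\le\tfrac1{4k}.\tag{16}$$
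Choose a finite set $\mathcal F_k\subset I_k$ so dense that
$$\max_{\alpha\in\mathcal F_k}\varphi_{k,\alpha}\ge\psi_k-\zeta_k\quad\text{on }I_k.\tag{17}$$

Stage $k$ consists of the $H_{k,\alpha}$ with $\alpha\in\mathcal F_k$, all with cost 1. Apply Lemma 1 with stage $A_0$ included, with $x_k\ge1/\zeta_k$, and with $\gamma_k\le\min\{\zeta_{k-1},\zeta_k,1/(4k)\}$, where $\zeta_0=1$. By (14), the classifier of stage 0 is the unique risk minimizer.

**The contenders.** Let $k$ be large, $n\in[n_k,n_{k+1}]$ and $\eta\in I_k$. Since $N_k/n\le\zeta_k$, (17) provides a block in stage $k$ with score at least $\psi_k(\eta)-2\zeta_k$. Every $(k+1)$-contender therefore has growth rate at least $\psi_k(\eta)-3\zeta_k$. There are three cases.

- Blocks from stages before $k$ have growth rate at most $\psi_{k-1}(\eta)$. By (15), none is a contender.
- A contender from stage $k$ has excess risk within $1/(4k)$ of $\tilde f_k(\eta)$, by (14) and (16).
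- All blocks in stage $k+1$ have the same cost, so by (17) a contender among them has growth rate at least $\psi_{k+1}(\eta)-2\zeta_{k+1}$. By (14) and (16), its excess risk is within $1/(4k)$ of $\tilde f_{k+1}(\eta)$.

The remaining blocks have posterior mass at most $1/(4k)$, and $0\le\Delta\le1$. This gives (3). At $n=n_k$ we may instead apply Lemma 1 at index $k$. The same reasoning applies without the third case, and gives (2). ∎

### Proof of Corollary 1

Each $R_n$ is continuous. So any pointwise limit of $(R_n)$ is as in (ii), and the set of consistent rates,
$$\bigcap_{j\ge1}\ \bigcup_{N\ge1}\ \bigcap_{n\ge N}\{\eta:R_n(\eta)\le1/j\},$$
is $F_{\sigma\delta}$. For the converse in (ii), truncate continuous approximants of $f$ to $[0,\beta]$ and apply Theorem 2.

For the converse in (i), write $E=\bigcap_{i\ge1}E_i$ and $E_i=\bigcup_mC_{i,m}$, with $C_{i,m}$ closed and increasing in $m$. Let $d_{i,m}(\eta)=\min\{1,\mathrm{dist}(\eta,C_{i,m})\}$. For $j\ge0$, let $\chi_j$ be a continuous function into $[0,1]$ that equals 1 on $[2^{-j-1},2^{-j}]$ and vanishes outside $[2^{-j-2},2^{1-j}]$.

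If $\eta\in E_i$, then $\chi_j(d_{i,m}(\eta))$ is nonzero for only finitely many pairs $(j,m)$. If $\eta\notin E_i$, it equals 1 for infinitely many pairs. Let $(f_k)$ enumerate the functions $2^{-i}\beta\cdot(\chi_j\circ d_{i,m})$ over all triples $(i,j,m)$. Then $f_k(\eta)\to0$ exactly when $\eta\in E$, and Theorem 2 applies. ∎

## A Additional Proofs

### Proof of Lemma 1

**One block.** For the block (1), put
$$W(n,\eta)=M^{-M}\sum_\omega\prod_{i=1}^n\big(1-s\,\theta_\omega(X_i)\big),\qquad \bar W(n,\eta)=\prod_{i=1}^n(1-s\,p_{T_i}).$$
The block's unnormalized posterior weight is its prior weight times $W$. We have $\mathbf E[W\mid T_1,\ldots,T_n]=\bar W$. Also, $\ln\bar W$ is a sum of $n$ i.i.d. terms in $[-1,0]$ with mean $\varphi_H(\eta)$. For $\gamma>0$, the inequalities of Markov and Hoeffding give
$$P^*\big(W>e^{n\gamma/3}\bar W\big)\le e^{-n\gamma/3},\qquad P^*\big(|n^{-1}\ln\bar W-\varphi_H|>\gamma/3\big)\le2e^{-2n\gamma^2/9}.$$

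Both $n^{-1}\ln W$ and $\varphi_H$ have $\eta$-derivatives in $[-1,0]$, so their difference is 1-Lipschitz. Take a union bound over $n$ and over a $\gamma/3$-net of $[0,k]$. For each $\delta>0$ we obtain an integer $l(\gamma,\delta,k)$, *independent of $H$ and $M$*, such that with probability at least $1-\delta$,
$$n^{-1}\ln W(n,\eta)\le\varphi_H(\eta)+\gamma\qquad\text{for all }n\ge l,\ \eta\in[0,k].\tag{18}$$

Now fix $n'$. With probability at least $1-n'^2/M$, the points $U_1,\ldots,U_{n'}$ lie in different cells. In that case, for $n\le n'$, we have $W=\prod_{i\le n}(1-s\tilde p_i)$ with $|\tilde p_i-p_{T_i}|\le1/M$. For $M\ge4$ this gives $\ln W\ge\ln\bar W-4n/M$. So if $M$ is large enough, then with probability at least $1-2\delta$ we have both (18) and
$$n^{-1}\ln W(n,\eta)\ge\varphi_H(\eta)-\gamma\qquad\text{for all }l\le n\le n',\ \eta\in[0,k].\tag{19}$$

**Choosing the scales.** Let $\nu_k$ be the number of blocks in the stages up to $k$. Choose $l_k\ge l(\gamma_k/4,\,2^{-k}/\nu_k,\,k)$ such that $\nu_ke^{-l_k\gamma_k/2}\le\gamma_k/2$. Write $w_k=\sum_{b\in A_k}e^{-\kappa_bN_k}$. Choose $N_1,N_2,\ldots$ successively, so large that $N_k\ge\max\{l_{k+1},n_{k-1}/\gamma_k\}$, that $w_1\le1/2$, and that
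$$w_k\le2^{-k}w_1e^{-kn_{k-1}}\min_{1\le j<k}\gamma_j\qquad(k\ge2).\tag{20}$$
Then $\sum_{k\ge1}w_k\le1$. So the prior can be normalized, and stage 0, if present, receives mass at least $1/2$.

These choices do not involve the resolutions. We now take the resolutions in stage $j$ large enough for (19) to hold with $n'=n_{j+1}$, for the parameters of both $k=j$ and $k=j+1$.

**Concentration.** By the Borel–Cantelli lemma, the following holds almost surely for all large $k$, all $n\in[n_{k-1},n_k]$ and all $\eta\in[0,k]$. Each block $b$ in the stages up to $k$ has unnormalized posterior weight at most $e^{n(\sigma_b+\gamma_k/4)}$. Each block in $A_{k-1}\cup A_k$ has weight at least $e^{n(\sigma_b-\gamma_k/4)}$.

The non-contenders in the stages up to $k$ therefore have posterior mass at most $\nu_ke^{-n\gamma_k/2}\le\gamma_k/2$. Since $W\le1$, (20) bounds the total weight of all later stages by $\frac12\gamma_kw_1e^{-kn_k}$. Stage 1 alone has weight at least $w_1e^{-kn_k}$, so the later stages also have posterior mass at most $\gamma_k/2$. ∎

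### Proof of Proposition 1

Put $\xi_\theta=\ell_\theta-\mathrm{risk}(\theta)\in[-1,1]$. For $w\in[0,\infty)^n$ and real $\lambda$, let
$$F(w,\lambda)=\mathbf E\ln\int\exp\Big(-\sum_{i=1}^nw_i\xi_\theta(Z_i)-\lambda\Delta(\theta)\Big)\,\Pi(d\theta).$$
Let $A(w,\lambda)$ be the expected variance of $\xi_\theta(Z)$ under the corresponding tilted distribution of $\theta$, where $Z$ is a fresh observation. At $w_i=0$ we have $\partial_iF=0$ and $\partial_i^2F=A$. Up to sign, both $\partial_i^3F$ and $\partial_iA$ are expected third central moments, possibly mixed, of variables in $[-1,1]$. They are therefore at most 2 in absolute value, and
$$|\partial_iF-w_iA|\le3w_i^2.$$
Along a path on which $\sum_iw_i^2$ is constant, the terms involving $A$ cancel. So $F$ changes by at most the sum of the total variations of the $w_i^3$.

Let $m=\lceil n\eta^2/\eta'^2\rceil$ and $\bar\eta=\eta'\sqrt{m/n}=\eta+O(1/n)$. Let $w'$ have $m$ coordinates equal to $\eta'$ and the rest zero. Move from $w'$ to $(\bar\eta,\ldots,\bar\eta)$ along such a path, monotonically in each coordinate. Then $F$ changes by at most
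$$m(\eta'^3-\bar\eta^3)+(n-m)\bar\eta^3=m(\eta'-\bar\eta)(\eta'^2+2\eta'\bar\eta+2\bar\eta^2)\le5m\eta'^2(\eta'-\bar\eta).$$
Let $w=(\eta,\ldots,\eta)$. Since $|\partial_iF|\le1$, we get, uniformly in $\lambda$,
$$|F(w,\lambda)-F(w',\lambda)|\le\mathcal E:=5n\eta^2(\eta'-\eta)+O(1).$$

Both functions are convex in $\lambda$. The first has slope $-R_n(\eta)$ at $\lambda=n\eta$, and the second has slope $-R_m(\eta')$ at $\lambda=m\eta'$. Adding the two tangent inequalities gives
$$\big(R_n(\eta)-R_m(\eta')\big)(n\eta-m\eta')\le2\mathcal E.$$
Finally, $n\eta-m\eta'=n\eta(\eta'-\eta)/\eta'+O(1)$. Hence $R_n(\eta)\le R_m(\eta')+10\eta\eta'+O(1/n)$. ∎

### Proof of Proposition 2

Let $\tilde\ell_\theta=\ell_\theta-\ell_{\theta^\circ}$. With $D$ denoting KL divergence, put
$$K_n(\eta)=\tfrac1n\mathbf E\,D\big((\Pi\mid Z^n,\eta)\,\big\|\,\Pi\big),\qquad \Gamma_n(\eta)=-\tfrac1n\mathbf E\Big\langle\sum_{i\le n}\tilde\ell_\theta(Z_i)\Big\rangle_{n,\eta}.$$
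By the definition of the posterior, and Jensen's inequality on the sets $\{\Delta<\epsilon\}$,
$$\eta\Gamma_n(\eta)-K_n(\eta)=\tfrac1n\mathbf E\ln\int e^{-\eta\sum_i\tilde\ell_\theta(Z_i)}\,\Pi(d\theta)\ge-o(1).\tag{21}$$
Zhang's inequality (the i.i.d. case of Theorem 3 in G12) gives, for every $t>0$,
$$t\,\Gamma_n(\eta)\le K_n(\eta)+\mathbf E\big\langle\ln\mathbf E_Z[e^{-t\tilde\ell_\theta(Z)}]\big\rangle_{n,\eta}.\tag{22}$$

Use (22) at the rate $\eta'$ with $t=2\eta'$. Its last term tends to zero, by (4) and the consistency of $\eta'$. Combining with (21) gives $2K_n(\eta')\le K_n(\eta')+o(1)$, so $K_n(\eta')\to0$. The divergence from the prior is nondecreasing in the rate, because its derivative is the rate times a posterior variance. Hence $K_n(\eta)\to0$ as well.

By Hoeffding's lemma, $\ln\mathbf E_Z[e^{-t\tilde\ell_\theta}]\le-t\Delta(\theta)+t^2/2$. So (22) and (21) at the rate $\eta$ give
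$$R_n(\eta)\le-\Gamma_n(\eta)+K_n(\eta)/t+t/2\le t/2+o(1).$$
Since $t>0$ is arbitrary, $\eta$ is consistent.

For the last claim, use $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$. If $\eta_{\rm crit}>0$, this yields $\mathbf E[\tilde\ell_\theta^{\,2}]\le3\Delta(\theta)/\eta_{\rm crit}$, which implies (4). ∎
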